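# A Sharp Threshold for Local Data Reduction for Clique Cover on Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gramm, Guo, Hüffner, and Niedermeier found that their exact algorithm for covering edges by cliques becomes erratic on random graphs of moderate density. They asked whether additional data reduction rules can repair this. We give an asymptotic answer for local rules, with a sharp threshold at $np^2=c^*\approx2.3918$. If $np^2$ stays bounded below $c^*$, then with high probability one known rule, followed by bounded branching in each component, finds an optimal cover of $G(n,p)$ in $O(n^2)$ time. If $np^2$ is a constant above $c^*$, then with high probability this rule leaves an explicit positive fraction of the edges uncovered, and no sequence of further local reductions lowers that fraction. A local reduction marks edges as covered, and its correctness rests on a region with at most $\varepsilon\sqrt n$ edges at each vertex. It may use unlimited computing time.

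## 1 Introduction

A data reduction rule for an NP-hard problem is usually judged by a worst-case kernel bound or by experiments. When the rule fails on natural inputs, neither method tells us whether a better rule is waiting to be found. We settle this question, for a large class of rules, for the following problem on random graphs.

> CLIQUE COVER
> **Input:** A graph $G=(V,E)$ and a nonnegative integer $k$.
> **Question:** Can $E$ be written as the union of the edge sets of at most $k$ cliques of $G$?

Gramm et al. [9] gave a problem kernel with $2^k$ vertices and combined their rules with a search tree. In the worst case there is no polynomial kernel unless NP $\subseteq$ coNP/poly [6], and the problem is NP-hard already for $k=O(\log n)$ [7]. On the random graph $G(n,p)$, the algorithm of [9] handled sparse inputs easily, but took hours on single instances with $(n,p)=(152,0.1)$ and $(80,0.15)$. That paper ends by asking whether further rules can deal with such outliers. Hevia et al. [10] later obtained large experimental gains from additional rules. One of them removes simplicial edges, and we call it Rule S.

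We show that the relevant parameter is $c=np^2$, the average number of triangles on an edge. Let $q^*\approx0.29764$ solve $2(1-q)\ln(1/q)=2-q$, and put

$$c^*=\frac1{2q^*(1-q^*)}\approx2.3918 .$$

The following results hold with probability tending to one (*whp*).

- If $\limsup np^2<c^*$, then Rule S leaves only components that are nearly trees, and an optimal cover can be computed in $O(n^2)$ time (Theorem 4.1). The two outliers have $np^2=1.52$ and $1.8$, so their densities lie in this range. Our statement is asymptotic and does not predict runtimes at their sizes.
- For constant $c>c^*$, Rule S leaves $(\kappa(c)+o(1))|E|$ edges uncovered, with an explicit $\kappa(c)>0$. *Every* sequence of further local reductions leaves the same number, up to $o(|E|)$ (Theorem 5.1). This is our main result, and it needs no complexity assumption.
- For constant $c>c^*$, the branching scheme of [9], equipped with Rule S, visits $2^{\Omega(n^{3/2})}$ nodes, however the branching edges are chosen (Corollary 5.1).

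Local reductions are defined in Sect. 2. They may inspect the whole graph, take any amount of time, and rely on a small constant fraction of the edges at every vertex. They do not include rules that build new gadgets, such as folding, or rules that rely on all edges at a vertex.

The model for these results is leaf removal in sparse random graphs, whose threshold at average degree $e$ is due to Karp and Sipser [12]; see also [1, 2]. Coutinho, Zhou, and Liu [5] gave a mean-field analysis of generalized leaf removal on uncorrelated random hypergraphs. Their equations, specialized to triples, give the recursion and the core density of Sect. 3. The triangles of $G(n,p)$ are correlated, however, and the edges at a single vertex form small dense obstructions that our proof has to handle. The tree of triangles that describes $G(n,p)$ locally appears in work of Kahn and Park [11]. Frieze and Reed [8] studied clique covers for constant $p$, and Bläsius et al. [4] studied the effectiveness of particular covering rules. We know of no earlier threshold that holds against all local rules. Our lower bound borrows from proof complexity the idea of excluding minimal witnesses of intermediate size [3].

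## 2 Data Reduction

We call the edges of $G$ *elements*. Two elements are *adjacent* if they lie in a common clique. This defines a graph $\Gamma$ on $E$, due to Kou et al. [13]. Closed neighborhoods $N[\cdot]$, distances between elements, and balls $B_r(e)$ refer to $\Gamma$.

As in [9], an instance carries a set $R\subseteq E$ of *uncovered* elements. Let $\theta(S)$ be the least number of cliques of $G$ that cover $S\subseteq E$. Pairwise adjacent elements span a clique of $G$, so $\theta(S)$ is the least number of cliques that partition $\Gamma[S]$. In particular, $\theta$ is additive over components, and an induced path with $\ell$ elements has value $\lceil\ell/2\rceil$. An element $e\in S$ is *simplicial in $S$* if its neighbors in $S$ are pairwise adjacent. In that case

$$\theta(S)=1+\theta(S\setminus N[e]).\tag{1}$$

RULE S (Hevia et al. [10]). *If $e$ is simplicial in $R$, then select a clique containing $N[e]\cap R$, mark these elements as covered, and decrease $k$ by one.*

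We call $e$ the *pivot*. Adjacent pivots have the same effect, and nonadjacent pivots commute. Hence exhaustive application, starting from $R=E$, leaves a unique set $Z$, the *core*. In a *round* we remove $N[e]$ for all currently simplicial $e$. Let $Z_t$ be the set left after $t$ rounds.

**Local steps.** A *step* is a triple $(R,M,j)$ with $\emptyset\ne M\subseteq R$ and $\theta(R)=\theta(R\setminus M)+j$. It marks $M$ as covered and decreases $k$ by $j$. A *support* of the step is a set $W$ with $M\subseteq W\subseteq R$ such that

$$\theta(S)=\theta(S\setminus M)+j\quad\text{whenever }W\subseteq S\subseteq R.\tag{2}$$

Thus the step stays correct if elements outside $W$ become covered. The step is *$\varepsilon$-local* if it has a support $W$ such that the elements within distance two of $W$ form a subgraph of $G$ of maximum degree at most $\varepsilon\sqrt n$.

If the precondition of a rule requires only the elements of $W\supseteq M$ to be uncovered, then $W$ is a support. Rule S, the crown rule of [10], and the exact solution of a component all have support $M$. Marking $f$ because $N[e]\cap R\subseteq N[f]$ for another uncovered $e$ has support $\{e,f\}$.

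Among the rules of [9], Rule 1 does not change $\Gamma[R]$, and Rule 2 is a special case of Rule S. Rule 3 is not local. It needs two adjacent vertices with nested neighborhoods, which whp do not exist in $G(n,\sqrt{c/n})$.

LEMMA 2.1. *(a) If $(R,M,j)$ has support $W$ and $(R\setminus M,M',j')$ has support $W'$, then $(R,M\cup M',j+j')$ has support $W\cup W'$.*

*(b) It suffices to verify (2) for $S\subseteq N[W]$.*

*Proof.* For (a), apply (2) twice. For (b), let $S'$ range over the sets with $W\subseteq S'\subseteq S\cap N[W]$. Separating the cliques that meet $W$ from the others gives

$$\theta(S)=\min_{S'}\big(\theta(S')+\theta(S\setminus S')\big),\qquad \theta(S\setminus M)=\min_{S'}\big(\theta(S'\setminus M)+\theta(S\setminus S')\big).\quad\square$$

**Chains.** A *chain* in $R$ is an induced path $v_1,\dots,v_\ell$ of $\Gamma[R]$. An index $1<i<\ell$ is a *stop* if $v_i$ has a neighbor in $R\setminus\{v_{i-1},v_{i+1}\}$ that is not adjacent to $v_{i-1}$. This notion depends on the direction of the chain. A chain is *loose* if, in each of its two directions, it has stops of both parities. Otherwise it is *stiff*. Subchains of stiff chains are stiff. The *cost* of a chain is the least number of stiff chains into which it can be partitioned.

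The *incidence graph* $I(U)$ has as *nodes* the elements of $U$ and the maximal cliques of $G$ that contain at least two of them. Its *links* record containment.

Now let $Y$ be an inclusion-minimal support of a step $(R,M,j)$, and let $U=N[Y]\cap R$. Declare some nodes of $I(U)$ to be *anchors*, including all elements that are simplicial in $R$ and all cliques that are not triangles. Repeatedly delete non-anchors of degree at most one, and let $F$ be what remains. The next lemma shows that a minimal support is essentially made of stiff chains.

LEMMA 2.2. *(a) Every $y\in Y$ outside $F$ starts a stiff chain of deleted elements whose last element has distance at most two from $F$ in $I(U)$.*

*(b) If the elements of a chain, and the cliques joining consecutive ones, are non-anchors of degree two in $F$, then the chain has cost at most $13$.*

*Proof.* Call $S$ *admissible* if $Y\subseteq S\subseteq U$. The deleted nodes form trees, each attached to $F$ by at most one link. Root each tree at its attachment, or at an arbitrary element if it has none. For a deleted element $g$, let $T_g$ be the set of elements in its subtree, and call the nearest ones its children. If $g\in Y$, then $g$ has a child, because it is not simplicial in $R$ and all its neighbors in $R$ lie in $U$. We need four observations.

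*Switching.* There are sets $T^{\rm on},T^{\rm off}$ between $T_g\cap Y$ and $T_g$, and constants $k_1,k_0$, such that for all $S\subseteq U\setminus T_g$,

$$\theta(S\cup T^{\rm on})=\theta(S+g)+k_1,\qquad\theta(S\cup T^{\rm off})=\theta(S)+k_0.$$

This follows by induction. To switch $g$ on, keep it and switch its children off. To switch off $g\notin Y$, omit it and switch its children off. To switch off $g\in Y$, switch exactly one child on and apply (1) to that child. If $T_g\cap M=\emptyset$, then switching changes both sides of (2) equally.

*Cutting.* Suppose that $i$ is a stop in a part of a chain whose side branches are deleted subtrees, all switched off. If $v_i\notin Y$, we may omit it. Otherwise the neighbor that makes $i$ a stop lies in $U$ and is the root of a side branch. We switch it on and apply (1) to it. Either way, $v_i$ and possibly $v_{i+1}$ disappear, while $v_{i-1}$ remains. In a loose subchain, approached from either side, we can therefore choose the parity of the part before the cut.

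*Every subtree that meets $Y$ meets $M$.* Suppose $T_g\cap M=\emptyset$, and put $Y'=Y\setminus T_g$. The only element of $T_g$ that can lie in $N[Y']$ is $g$. Switching and Lemma 2.1(b) show that $Y'$ is a support. Hence $Y'=Y$.

*A deepest marked element costs nothing.* Suppose $T_e\cap M=\{e\}$. Then $T_e\cap Y=\{e\}$, and $e$ has a child $h$. Let $S$ be admissible with $S\cap T_e=\{e\}$. We have $\theta(S+h)=1+\theta(S-e)$ and $\theta((S+h)\setminus M)=1+\theta(S\setminus M)$. Applying (2) to $S$ and to $S+h$ gives

$$\theta(S)=\theta(S-e).\tag{3}$$

Consequently, switching and applications of (1) that leave $e$ in place can never make $e$ an end of a component that is a path with an odd number of elements.

*Proof of (a).* An unattached tree meets $Y$, so it contains a deepest marked element $e$. Rerooting at $e$ and switching all its neighbors off contradicts (3). Hence every tree is attached to $F$. Now choose a deepest marked element $e\in T_y$, and follow the chain from $e$ up through $y$ to the topmost deleted element. Cutting at an even stop would contradict (3). So this chain is stiff, and so is its part from $y$ onward.

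*Proof of (b).* A shortest loose prefix of a chain has cost at most two. Removing such prefixes greedily, we see that cost above $13$ gives seven disjoint loose subchains $P_1,\dots,P_7$, from left to right.

First, no side branch attached between $P_1$ and $P_7$ meets $M$. Otherwise take a deepest marked element $e$ in it. Let $Q$ be the chain that climbs from $e$ to the given chain and then runs to the right. Switch off all other side branches. Cut in $P_1$ so that an even number of elements lie between the cut and $Q$. These vanish in pairs by (1). Then cut in $P_7$ so that an odd number of elements of $Q$ precede the cut. This contradicts (3). It follows that switching and cutting from $P_2$ to $P_6$ preserve (2).

Second, no chain element $e$ between $P_3$ and $P_6$ lies in $M$. Suppose one does. Fix a cut in $P_2$. Cut in $P_3$ and in $P_6$, leaving $\lambda$ elements to the left of $e$ and $\mu$ to its right. Use two cuts of different parity on each side. For the four resulting sets $S$, the value $\theta(S\setminus M)$ is a function of the left cut plus a function of the right cut. The value $\theta(S)$ is such a sum plus $\lceil(\lambda+\mu+1)/2\rceil$. The alternating sum of the last term over the four choices is $\pm1$, which contradicts (2).

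Finally, let $Q$ be the part of the chain from the beginning of $P_4$ to the end of $P_5$. Its side branches avoid $M$ and hence $Y$. Since $Q\subseteq N[Y]$, the set $Q$ meets $Y$. Put $Y'=Y\setminus Q\supseteq M$, and let $Y'\subseteq S\subseteq N[Y']\cap R$. Only the two ends of $Q$ can lie in $S$. Add to $S$ all of $Q$, and add, switched off, the branches at its elements and at the triangles between them. Cut in $P_4$ and $P_5$ so that each outer stub has odd length exactly when its end belongs to $S$. Shortening the stubs in pairs by (1), and discarding the isolated middle path, gives back $S$. No marked element is involved, so $S$ satisfies (2). By Lemma 2.1(b), $Y'$ is a smaller support, a contradiction. $\square$

## 3 Random Graphs

Let $G=G(n,p)$ with $np^2=c$, and put $m=\frac12\sqrt c\,n^{3/2}$. Whp $|E|=(1+o(1))m$, all degrees are $(1+o(1))np$, any two vertices have $o(\log n)$ common neighbors, and there is no clique on six vertices. Constants may depend on $c$.

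**The threshold.** Let $f(y)=e^{-cy(2-y)}$, and let $q$ be its fixed point in $[0,1]$. Define $a_0=0$, $b_t=f(a_t)$, and $a_{t+1}=f(b_t)$. Then $a_t\uparrow a\le q$ and $b_t\downarrow b\ge q$. Put

$$\kappa(c)=b-a-a\ln(b/a).$$

LEMMA 3.1. *If $c<c^*$, then $a=b=q$ and $2cq(1-q)<1$. If $c>c^*$, then $a<b$, $\kappa(c)>0$, and $4c^2ab(1-a)(1-b)<1$.*

*Proof.* We have $|f'(q)|=2cq(1-q)=2(1-q)\ln(1/q)/(2-q)$. This increases with $c$ and equals one at $c^*$. Let $\varphi=f\circ f$. Exponentials and quadratics have negative Schwarzian derivative, and composition preserves this property [14]. Equivalently, $(\varphi')^{-1/2}$ is strictly convex on $(0,1)$.

If $a<b$, then $\varphi$ fixes $a<q<b$, so $\varphi'=1$ somewhere in $(a,q)$ and somewhere in $(q,b)$. Convexity gives $\varphi'(q)>1$ and $4c^2ab(1-a)(1-b)=\varphi'(a)<1$. Conversely, if $\varphi'(q)>1$, then $\varphi(y)<y$ just below $q$. Since $\varphi(0)>0$, the least fixed point $a$ is smaller than $q$. $\square$

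**The tree of triangles.** The random graph $\mathbb T$ starts with a root element. Every element independently receives a Poisson($c$) number of triangles, each with a new vertex. The two new elements of such a triangle are *children* of the old one and *siblings* of each other.

No element is *$0$-bare*. An element is *$t$-bare* if each of its children has a $(t-1)$-bare child. It is *bare* if it is $t$-bare for some $t$, and *doomed* if it has a bare child. By induction, no element is both bare and doomed. An element is $t$-bare with probability $a_t$, and has no $t$-bare child with probability $b_t$.

LEMMA 3.2. *Apply Rule S to $\mathbb T$ in rounds.*

*(a) A $t$-bare element, its sibling, and its parent are covered after $t$ rounds.*

*(b) A pivot whose parent is uncovered is bare. An element covered in an earlier round than its parent is doomed.*

*(c) The probability that the root lies in $Z_t$ decreases to $\kappa(c)$.*

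*Proof.* (a) We also show, by induction on $t$, that no child $h$ of a $t$-bare element $g$ is a pivot while $g$ is uncovered. Otherwise the $(t-1)$-bare child of $h$ was covered before $h$. It was then covered by one of its own children, contrary to the induction hypothesis. So $g$ can only be covered together with its parent and sibling. After $t-1$ rounds all children of $g$ are covered, so $g$ is then covered or simplicial.

(b) Use induction on the round. If a pivot has an uncovered parent, its children were covered earlier and are doomed, so it is bare. If $g$ is covered before its parent, the responsible pivot is a child of $g$, which is therefore bare.

(c) By (a) and (b), the root survives forever exactly when it has no bare child and at least two of its triangles contain a child that is not doomed. The first event has probability $b$. Given that event, the number of such triangles is Poisson with mean $c((1-a)^2-(1-b)^2)=\ln(b/a)$. $\square$

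A ball $B_r(e)$ in $G$ is *clean* if its vertices induce a possible outcome of the first $r$ generations of $\mathbb T$. A *local statistic* is a function $\xi(e)\ge0$ of the rooted graph induced by a ball of fixed radius, bounded by a polynomial in the size of that ball.

LEMMA 3.3. *For every local statistic, whp*

$$\sum_{v\in V}\Big|\sum_{e\ni v}\xi(e)-np\,\mathbb E\,\xi(\mathbb T)\Big|=o(m).$$

*Proof.* Condition on one edge, or on two edges with a common endpoint, and explore their balls. The numbers of new common neighbors converge to independent Poisson variables. Additional edges among boundedly many vertices have probability $o(1)$. Every moment of the ball size is bounded, because in a bounded collection of walks each new vertex has two earlier neighbors and so contributes a factor at most $np^2$. The first two moments now show that $\sum_{e\ni v}\xi(e)/(np)\to\mathbb E\,\xi(\mathbb T)$ in $L^2$. Apply Markov's inequality. $\square$

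In particular, $|Z|\le(\kappa(c)+o(1))m$, and only $o(m)$ balls of a given radius are unclean. The Cauchy–Schwarz inequality gives, whp for all $X\subseteq E$,

$$\sum_{e\in X}|B_r(e)|\le C_r\sqrt{|X|\,m}.\tag{4}$$

**Sparse substructures.** A graph is *grown* if it can be built from one edge by two operations. One joins a new vertex to both ends of an existing edge, which creates a *regular* triangle. The other adds an *extra* edge between existing vertices. A union of cliques, each sharing an edge with an earlier one, is grown. If there are $z$ extra edges, then at most $z2^{z+2}$ cliques with three or more vertices fail to be regular triangles. To see this, consider the newest vertex of such a clique.

LEMMA 3.4. *Let $np^2=O(1)$. For every $K$ there is $K'$ such that whp every grown subgraph with at most $K\log n$ vertices has at most $K'$ extra edges.*

*Proof.* A grown graph with $s$ vertices and $z$ extra edges is described by a plane forest of attachments and by the ends of the extra edges. There are at most $2^{O(s+z)}s^{2z}$ descriptions, and each has at most $n^sp^{2s-3+z}$ copies in expectation. The sum over $s\le K\log n$ is at most $n^{2+O(K)-z/2+o(1)}$, which tends to zero for a large constant $z$. $\square$

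The *cycle rank* of a graph is the least number of links whose removal leaves a forest.

LEMMA 3.5. *For every $\beta>0$ there are $\gamma,K_\beta>0$ such that whp the following holds. Suppose that the clique nodes of a connected subgraph of $I(E)$ are $s$ triangles whose union has maximum degree at most $2\gamma\sqrt n$. Then its cycle rank is at most $\beta s+K_\beta$.*

*Proof.* Let $J$ be the union of the triangles. The cycle rank is at most

$$\operatorname{ex}(J)=2\cdot(\text{number of triangles of }J)-|E(J)|+1.$$

Choose $\lambda\ge e$ with $\lambda^{\beta/2}\ge16(c+1)$. Write $d(u,w)$ for the number of common neighbors of two vertices. Whp, for all $u\ne v$,

$$\sum_{w\ne u}\lambda^{8d(u,w)}\le Cn,\qquad\sum_{w\ne v,\ uw\in E}\lambda^{8d(v,w)}\le C\sqrt n,\tag{5}$$

where $C=C(c,\lambda)$. For the second bound, expose the edges at $u$ and $v$. For $w$ not adjacent to $v$, the values $d(v,w)$ are independent binomials of bounded mean, shifted by at most one. Truncate the terms at $n^{0.01}$ and apply Hoeffding's inequality. The other $w$ contribute $n^{o(1)}$. The first bound is obtained in the same way. Both bounds pass to subgraphs.

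Build $J$ from one edge by processing edges in their order of creation. For the current edge $uv$, complete each of the given triangles $uvw$ that still lacks an edge. If there are $h\le s$ completions, their schedule is described by $3h+1$ bits. Give a construction the weight $p^{|E(J)|}\lambda^{\operatorname{ex}(J)}$, and consider only constructions that obey (5) and the degree bound. We sum the weight factor of one completion over $w$, taking $d$ in the graph built so far.

- Two new edges that create just one triangle contribute at most $np^2=c$.
- If two new edges create further triangles, then $w$ has a common neighbor with $u$ or $v$. There are at most $8\gamma^2n$ such $w$, each with factor $p^2\lambda^{2d(u,w)+2d(v,w)}$. By Cauchy–Schwarz and (5), they contribute $O(\gamma)$.
- If only one edge is new, say $vw$, there are at most $2\gamma\sqrt n$ choices, each with factor at most $p\lambda^{2d(v,w)}$. They contribute $O(\sqrt\gamma)$.

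For small $\gamma$ the total is at most $c+1$. So all constructions with $h$ completions together have weight at most $2n^2(8(c+1))^h$. The expected number present in $G$ with $\operatorname{ex}(J)>\beta h/2+3\ln n$ is therefore at most $\sum_h2^{1-h}/n=o(1)$. This proves the lemma for $s\ge(6/\beta)\ln n$. For smaller $s$, note that $\operatorname{ex}(J)$ is at most twice the number of non-regular triangles, and use Lemma 3.4. $\square$

## 4 Exact Algorithm

The algorithm applies Rule S exhaustively and then treats each component of $I(Z)$ separately. It chooses a spanning tree and sets aside the clique of every non-tree link. It then tries all ways of selecting among these cliques. What is left is a covering problem on a forest, in which an element may also be covered on its own. This is solved by repeatedly selecting the parent clique of a deepest uncovered element.

THEOREM 4.1. *If $\limsup np^2<c^*$, then whp every component of $I(Z)$ has cycle rank below $1000$, and the algorithm finds a minimum clique cover of $G(n,p)$ in $O(n^2)$ time.*

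*Proof.* Whp all common neighborhoods of edges can be listed in $O(n^2)$ time and have size $O(\log n)$, and no clique has six vertices. Given the bound on cycle ranks, the remaining work takes polylogarithmic time per element.

Passing to a subsequence, assume $np^2\to c<c^*$, where $c=0$ is allowed. By Lemma 3.1, choose $t$, $c'>c$, and $\rho$ with $2c'b_t(1-a_t)<\rho<1$. Choose $L=O(\log n)$ with $\rho^L\le n^{-3}$.

A *candidate* is a subtree $\Theta$ of $I(E)$, rooted at an element, with at most $2001$ leaves and $\ell\le2000(L+1)$ cliques. List its cliques in depth-first order. Call a clique *plain* if it is a triangle with a previously unseen vertex. The union $J$ of the cliques is grown, and the non-plain cliques are not regular triangles. Let $z$ be the number of extra edges of $J$.

We claim that whp no candidate with all its elements in $Z$ has $\ell\ge L$ or $z\ge4$. This suffices, for the following reason. By the claim, paths in $I(Z)$ contain at most $L$ cliques. In a component of cycle rank at least $1000$, take $1000$ non-tree links and join their ends to a root along a spanning tree. This gives a candidate. Adding a plain clique creates no cycle, and adding any other clique raises the cycle rank by at most nine. So more than $96=3\cdot2^5$ cliques are non-plain, which forces $z\ge4$.

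To prove the claim, we may assume $z=O(1)$ by Lemma 3.4. Then all but $O(1)$ cliques are plain and attach to one of the two new edges of their predecessor. The expected number of candidates with given $\ell$ and $z$ is thus at most

$$n^2p\,L^{O(1)}(2c')^\ell p^z.$$

A *position* is an element $v$ that has exactly two cliques in $\Theta$, both plain, where the lower triangle $\{v,v',g\}$ has the child $v'$ in $\Theta$ and $g\notin\Theta$. There are $\ell-O(1)$ positions.

Condition on $J\subseteq G$. At each position in turn, explore $2t+1$ generations from $v$ and from $g$, accepting only common neighbors that have not been seen before. Abort if an edge has more than $\log n$ of them, which whp happens nowhere in $G$. The position *passes* if, in the explored trees, neither $g$ nor any child of $v$ is $t$-bare.

Only polylogarithmically many vertices are ever seen. All that is known about an unseen vertex is that it is not joined to both ends of an expanded edge. Hence unseen vertices are joined to both ends of the next edge independently, each with probability $(1+o(1))p^2$. Given the past, a position therefore passes with probability at most $b_t(1-a_t)+o(1)$.

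On the event of Lemma 3.4, the seen vertices induce only $O(1)$ extra edges. Otherwise $J$, together with the exploration paths to a large constant number of extra edges, would violate that lemma. So at all but $O(1)$ positions, every triangle of $G$ on an expanded edge is regular. At these positions the explored trees are the true ones to the depth used in the proof of Lemma 3.2(a). Thus such a position passes if $v\in Z$.

Summing over the exceptional positions costs a factor $L^{O(1)}$. Outside an event of probability $o(1)$, the expected number of candidates inside $Z$ with given $\ell$ and $z$ is therefore at most $n^2p\,L^{O(1)}\rho^\ell p^z$. The sum over all cases with $\ell\ge L$ or $z\ge4$ tends to zero. $\square$

## 5 Limits of Data Reduction

From now on, $np^2=c>c^*$ is constant. Minimal supports are made of stiff chains, and we first show that long stiff chains are rare.

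LEMMA 5.1. *There are $t_0$, $C$, $\sigma>0$, and $\rho<1$ with the following property. Call a chain with $\ell$ elements* cheap *if its cost is at most $65+\sigma\ell$. For all $t\ge t_0$, the expected number of cheap descending chains with $\ell$ elements in $Z_t(\mathbb T)$ that start at depth at most two is at most $C\rho^\ell$.*

*Proof.* The expected number of descending paths $v_1,\dots,v_\ell$ is $O((2c)^\ell)$. Along such a path, the other triangles at each $v_i$ and the subtrees of the siblings are independent and have their original laws.

If the path lies in $Z_t$, then by Lemma 3.2(a) no child of $v_i$ other than $v_{i+1}$ is $t$-bare. This has probability $u=b_t(1-a_t)$ for each $i<\ell$.

Suppose that an inner index $i$ is not a stop. By Lemma 3.2(b), all children in the other triangles at $v_i$ are doomed. So is the sibling of $v_{i+1}$ or of $v_i$, depending on the direction. This multiplies the probability by $w/u$, where $w=a(1-b)$.

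A partition into $h$ stiff chains, with a direction and a stop-free parity for each, can be chosen in at most $\binom\ell{h-1}4^h$ ways. It specifies at least $(\ell-3h)/2$ non-stops, which concern distinct subtrees. So the expectation is at most a constant times

$$(2c\sqrt{uw})^\ell\sum_{h\le65+\sigma\ell}\binom\ell{h-1}(4w^{-3/2})^h.$$

By Lemma 3.1, $2c\sqrt{uw}$ is bounded away from one from below for large $t$. The exponential growth rate of the sum tends to zero with $\sigma$. $\square$

Lemma 3.5 requires small degrees, but many successive steps may accumulate at one vertex. The next lemma will show that this happens at few vertices.

LEMMA 5.2. *For all $r$ and $\omega>0$ there is $\zeta\in(0,1)$ such that, for every fixed $x\in(0,\zeta]$, whp the following holds for all $H\subseteq V$ and $X\subseteq E$ with $|H|\le xn$ and $|X|\le\zeta xm$. Call a pair $(v,e)$ with $v\in H$ and $e\ni v$* crowded *if $B_r(e)$ contains an element of $X$ or an element with an endpoint in $H\setminus\{v\}$. Then the sum of $|B_r(e)|$ over the crowded pairs is at most $\omega xm$.*

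*Proof.* By Lemma 3.3 there is $\Delta=\Delta(r,\omega)$ such that the pairs with $|B_{2r}(e)|>\Delta$ contribute at most $\omega xm/2$. If the lemma fails, a greedy choice among the other crowded pairs gives $\omega xm/(4\Delta^2)$ disjoint balls of radius $r$. For small $\zeta$, at least $h=\lceil\omega xm/(8\Delta^2)\rceil$ of them avoid $X$.

Each of these balls contains a grown graph on at most $2r+2$ vertices, two of which lie in $H$. For fixed $H$, the expected number of such graphs is $\nu=O_r(x^2m)$. The probability that $h$ edge-disjoint ones exist is at most $\nu^h/h!$, which is at most $e^{-h}$ for small $\zeta$. Since $h=\Theta(n^{3/2})$, a union bound over $H$ finishes the proof. $\square$

THEOREM 5.1. *For every $c>c^*$ there is $\varepsilon>0$, and for every $\eta>0$ there is $\delta>0$, such that whp $G(n,\sqrt{c/n})$ has the following property. For every $A\subseteq Z$ with $|A|\le\delta m$, every sequence of $\varepsilon$-local steps starting from $Z\setminus A$ leaves at least $(\kappa(c)-\eta)m$ elements uncovered.*

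*In particular, whp $|Z|=(\kappa(c)+o(1))m$, and $\varepsilon$-local steps starting from $Z$ can cover only $o(m)$ further elements.*

*Proof.* Take $\sigma$ from Lemma 5.1 and put $\beta=\sigma/400$. Take $\gamma$ from Lemma 3.5 and put $\varepsilon=\gamma$. Let $\omega=\min\{\eta/4,\gamma/(4\sqrt c)\}$.

A chain of $\mathbb T$ that starts within distance two of the root descends after at most three moves. By Lemma 5.1, we can therefore fix $\ell_0$ such that, for all $t\ge t_0$, a stiff chain of $Z_t$ with $\ell_0$ elements starts there with probability at most $\omega$. Take $\zeta$ from Lemma 5.2 for $r=\ell_0+3$ and $\omega$. The remaining constants are chosen in this order: $x$ small, $L$ large, $t$ large, $\delta$ small. All probabilistic statements below concern $G$ alone, so they hold for every $A$ and every sequence at once.

**Supports and hubs.** Start from $R=Z_t\setminus A$, and prefix the sequence with the applications of Rule S that lead from $Z_t$ to $Z$. They remain steps in the absence of $A$. They are local because degrees in $\Gamma$ are polylogarithmic.

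Let $W_i$ be a support that witnesses the locality of step $i$. Put $Y_0=\emptyset$. By Lemma 2.1(a), the composition of the first $i$ steps has a minimal support $Y_i\subseteq Y_{i-1}\cup W_i$. It contains every element marked so far.

Let $J_i$ consist of the elements within distance two of $Y_i$. Let $H_i$ be the set of vertices of degree above $\gamma\sqrt n$ in $J_1\cup\dots\cup J_{i-1}$. We call them *hubs*. By locality, a vertex outside $H_i$ has degree at most $2\gamma\sqrt n$ in $J_1\cup\dots\cup J_i$.

Let $D$ consist of $N[A]$, of $Z_t\setminus Z_{t+1}$, and of all elements whose ball of radius $10L$ is unclean. By Lemmas 3.2 and 3.3 and by (4), the choice of $t$ and $\delta$ makes $|D|/m$ as small as we wish. The set $D$ contains every element that is simplicial in $R$ and every element of a clique with more than three vertices. A chain that avoids $D$ has the same stops in $R$ as in $Z_t$.

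Apply Lemma 2.2 to $Y_i$. The anchors are the elements of $D$, the cliques that are not triangles, and all nodes containing a vertex of $H_i$. Let $F_i$ be the resulting graph. Obtain $F_i'$ from it by deleting the cliques that are not triangles and the elements with an endpoint in $H_i$. Two facts are immediate:

- A non-anchor of $F_i$ has the same degree, at least two, in $F_i$ and in $F_i'$.
- A triangle containing a vertex of $H_i$ has at most one link in $F_i'\cup F_{i+1}'\cup\cdots$, namely to the element opposite that hub.

**The skeleton.** Fix an index $s$ and a set $H\supseteq H_s$ with $|H|\le xn$. Take the union of the links of $F_1',\dots,F_s'$, and split every element of $D$ into one leaf per link. Call the result $\Phi$. A *thread* of $\Phi$ is a maximal path whose inner nodes have degree two. Its ends may coincide, and a cycle component counts as one thread with an arbitrary element as both ends. The graph $\Phi$ has three properties.

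(i) Every leaf is a copy of an element of $D$, or a triangle whose vertex opposite its neighbor lies in $H$. This follows from the two facts.

(ii) The union of the triangles of degree at least two has maximum degree at most $2\gamma\sqrt n$. Indeed, such a triangle is a non-anchor at the first time $i$ at which it has a link. Its edges then lie in $J_i$ and its vertices lie outside $H_i$.

(iii) The elements of a thread can be partitioned into at most $16$ stiff chains of $Z_t$. To see this, let $i$ be the first time at which a link of the thread occurs in $F_i'$. An inner node incident with such a link is not an anchor at time $i$. Otherwise it would be a triangle whose second link occurred earlier. So both of its links lie in $F_i'$. Continuing along the thread, we find that all inner nodes are non-anchors of degree two in $F_i$. Set aside the end elements and the last inner element. The remaining elements form a chain, and Lemma 2.2(b) applies.

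**The skeleton is small.** We claim that $\Phi$ has at most $\zeta xm/4$ links.

Order the links at each node cyclically, and follow the walks that always leave a node by the link after the one on which they entered. Break them at leaves. These walks never backtrack, and together they use every link once in each direction. The number of open walks equals the number of leaves. Closed walks avoid $D$, so they have more than $L$ elements.

Divide every walk with at least $L$ elements into *segments* of between $L$ and $2L$ elements, and regard each shorter walk as one segment. A segment that avoids $D$ lies in a clean ball and is a chain. Let $N$ be the total number of elements in all segments, counted with multiplicity. It is at least the number of links of $\Phi$.

Let $\mu$ be the cycle rank of $\Phi$. A component with a cycle has at least $L$ triangles of degree two or more. For $L\ge K_\beta/\beta$, property (ii) and Lemma 3.5 give $\mu\le2\beta N$.

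The number of threads is at most twice the number of leaves plus $3\mu$, and each thread is traversed twice. By (iii), the segments can be partitioned into stiff chains whose total number is at most

$$65\cdot(\text{number of segments})+96\mu.$$

Call a segment *special* if it meets $D$ or is cheap, and let $N'$ be the total length of the special segments. Any other segment of length $\ell$ needs more than $65+\sigma\ell$ stiff chains. Hence $\sigma(N-N')\le65N'+96\mu$. Since $96\mu\le\sigma N/2$, we obtain

$$N\le2(1+65/\sigma)N'.$$

It remains to show that $N'/(xm)$ can be made arbitrarily small.

Consider first the special segments that avoid $D$ and have $\ell<L$ elements. By (i), each is a whole walk between two triangle leaves, with opposite vertices $v,v'\in H$. These vertices are distinct because the walk lies in a clean ball. Assign the walk to a pair $(v,e)$, where $e$ is an edge at $v$ of its first triangle. The walk is determined by that triangle, and its elements form a cheap chain that descends from a child of $e$.

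By Lemmas 3.3 and 5.1, those with $\ell>\ell_1$ have total length at most $2xm\sum_{\ell>\ell_1}C\ell\rho^\ell+o(m)$. This is an arbitrarily small multiple of $xm$ for a large constant $\ell_1$, which does not depend on $x$, $L$, or $t$. If $\ell\le\ell_1$, then $(v,e)$ is crowded for radius $\ell_1+1$, and the walks of this kind assigned to it have total length at most $\ell_1|B_1(e)|$. For small $x$, Lemma 5.2 makes their sum an arbitrarily small multiple of $xm$ as well.

With $x$ fixed, the cheap segments with at least $L$ elements have total length at most $m\sum_{\ell\ge L}C\ell\rho^\ell+o(m)$. We choose $L$ to make this negligible. Finally, by (4), the segments that meet $D$ have total length $O(L\sqrt{|D|m})$. We choose $t$ and $\delta$ to make this negligible too. This proves the claim.

Let $X$ consist of $D$ and the edges of all triangles of $\Phi$. We may assume $|D|\le\zeta xm/4$, so that $|X|\le\zeta xm$. Every node of $F_i$ belongs to $\Phi$ or is an anchor. Lemma 2.2(a) now gives:

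$(*)$ For $i\le s$, every element of $Y_i$ starts a stiff chain of $Z_t$ that ends within distance one of $X$ or of an element with an endpoint in $H_i$.

**There are few hubs.** Suppose that $s$ is the first index with $|H_{s+1}|\ge\lfloor xn\rfloor$. Choose $H_s\subseteq H\subseteq H_{s+1}$ with $|H|=\lfloor xn\rfloor$. Each $v\in H$ has more than $\gamma\sqrt n$ incident elements $e$ that lie in some $J_i$ with $i\le s$ and $v\notin H_i$. This gives at least $(2\gamma/\sqrt c-o(1))xm\ge(8\omega-o(1))xm$ pairs $(v,e)$.

Apply $(*)$ to an element of $Y_i$ within distance two of $e$. Either a stiff chain with $\ell_0$ elements starts within distance two of $e$, or the pair is crowded for radius $\ell_0+3$. Here we use $H_i\subseteq H\setminus\{v\}$. By Lemma 3.3, the first case accounts for at most $(2\omega+o(1))xm$ pairs. By Lemma 5.2, the second accounts for at most $\omega xm$. This is a contradiction.

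**Few elements are marked.** We can now take $s$ to be the last step and $H=H_s$. By $(*)$, a marked element starts a stiff chain with $\ell_0$ elements, or lies within distance $\ell_0$ of $X$ or of an element meeting $H$. There are at most $(\omega+o(1))m$ elements of the first kind. By (4), there are $O_{\ell_0}(\sqrt x)\,m$ of the second kind. Since $|R|\ge(\kappa(c)-\delta-o(1))m$, the theorem follows for small $x$ and $\delta$. $\square$

The set $A$ allows us to treat branching. Consider the search tree of [9], which picks an uncovered edge, branches over the maximal cliques containing it, and abandons a branch when $k<0$. Let its reduction phase begin and end with exhaustive use of Rule S. In between, allow any $\varepsilon$-local steps that are supported by their own marked set. Iterative deepening has to run this search with $k=\theta(E)-1$.

COROLLARY 5.1. *For constant $c>c^*$, whp this search visits $2^{\Omega(n^{3/2})}$ nodes on $G(n,\sqrt{c/n})$ with $k=\theta(E)-1$, for every choice of steps and branching edges.*

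*Proof.* Apply Theorem 5.1 with $\eta=\kappa(c)/2$. Consider a node of depth $d\le\delta m/10$, and let $A\subseteq Z$ be the set of elements covered by the branchings above it. A clique has at most ten edges, so $|A|\le\delta m$. The supports of the reduction steps avoid $A$, so these steps remain valid if $A$ is covered first. Thus at least $\kappa(c)m/2$ elements are uncovered at the node.

Reduction steps preserve $\theta(R)-k$, and a branching increases it by at most one. Hence $k\ge\kappa(c)m/20-1-d$. So all nodes up to some depth $\Omega(m)$ branch. Each has at least two children, because no uncovered element is simplicial. All of them are visited, because there is no solution. $\square$

The exponent has the right order, since dynamic programming over sets of edges solves the problem in $2^{O(m)}$ time.

## 6 Outlook

On $G(n,p)$ with constant $np^2\ne c^*$, Rule S already does asymptotically all that local data reduction can do. Theorem 5.1 is not a hardness result for general algorithms, and it indicates where to look for progress. One possibility is a rule that changes the graph, such as folding [10]. Another is a rule that relies on all edges at a vertex. We do not know whether either can pass $c^*$, or whether strong lower bounds in the search can circumvent Corollary 5.1. The runtime at $c=c^*$ is also open. Finally, Gramm et al. saw a similar transition on graphs made of randomly placed cliques. Lemma 2.2 holds for every graph, and extending it from triangles to larger cliques would be a first step towards locating that transition.

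## References

[1] J. Aronson, A. Frieze, and B. G. Pittel. Maximum matchings in sparse random graphs: Karp–Sipser revisited. *Random Structures & Algorithms*, 12(2):111–177, 1998.

[2] M. Bauer and O. Golinelli. Core percolation in random graphs: a critical phenomena analysis. *European Physical Journal B*, 24:339–352, 2001.

[3] E. Ben-Sasson and A. Wigderson. Short proofs are narrow—resolution made simple. *Journal of the ACM*, 48(2):149–169, 2001.

[4] T. Bläsius, P. Fischbeck, T. Friedrich, and M. Schirneck. Understanding the effectiveness of data reduction in public transportation networks. arXiv:1905.12477, 2019.

[5] B. C. Coutinho, H.-J. Zhou, and Y.-Y. Liu. Covering problems and core percolations on hypergraphs. arXiv:1605.00897, 2016.

[6] M. Cygan, S. Kratsch, M. Pilipczuk, M. Pilipczuk, and M. Wahlström. Clique cover and graph separation: New incompressibility results. arXiv:1111.0570, 2011.

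[7] M. Cygan, M. Pilipczuk, and M. Pilipczuk. Known algorithms for Edge Clique Cover are probably optimal. *SIAM Journal on Computing*, 45(1):67–83, 2016.

[8] A. M. Frieze and B. A. Reed. Covering the edges of a random graph by cliques. *Combinatorica*, 15(4):489–497, 1995.

[9] J. Gramm, J. Guo, F. Hüffner, and R. Niedermeier. Data reduction, exact, and heuristic algorithms for clique cover. In *Proc. 8th ALENEX*, pages 86–94. SIAM, 2006.

[10] A. Hevia, B. Kallus, S. McClintic, S. Reisner, D. Strash, and J. Wilson. Solving edge clique cover exactly via synergistic data reduction. In *Proc. 31st ESA*, pages 61:1–61:19, 2023.

[11] J. Kahn and J. Park. Tuza's conjecture for random graphs. *Random Structures & Algorithms*, 61(2):235–249, 2022.

[12] R. M. Karp and M. Sipser. Maximum matchings in sparse random graphs. In *Proc. 22nd FOCS*, pages 364–375. IEEE, 1981.

[13] L. T. Kou, L. J. Stockmeyer, and C.-K. Wong. Covering edges by cliques with regard to keyword conflicts and intersection graphs. *Communications of the ACM*, 21(2):135–139, 1978.

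[14] D. Singer. Stable orbits and bifurcation of maps of the interval. *SIAM Journal on Applied Mathematics*, 35(2):260–267, 1978.
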